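\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf A M\"untz--Sz\'asz theorem for extended Gini indices and order statistics of arbitrary central rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many extended Gini indices are needed to recover an income distribution. For each subsample size $m$ in a set $A$, choose ranks $j_m<k_m$ arbitrarily, subject only to $k_m/m$ staying away from $0$ and $1$. We prove that the indices with lower rank $j_m$ and upper ranks $k_m-1,k_m,k_m+1$ determine the distribution up to scale if and only if $\sum_{m\in A}1/m=\infty$. The same condition is necessary and sufficient for two consecutive expected order statistics per size to determine the distribution. When the series converges, we solve the moment problem for order statistics with no restriction on the ranks. Examples show that one quantity per size is not enough and that the restriction on $k_m/m$ cannot be dropped.
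\end{abstract}

\noindent{\small{\bfseries Keywords.} Extended Gini index, order statistics, moment problem, M\"untz--Sz\'asz theorem, sign changes.}\\
{\small{\bfseries Mathematics Subject Classification (2010).} MSC 62G30 $\cdot$ MSC 62E10 $\cdot$ MSC 44A60 $\cdot$ MSC 41A30.}

\section{Introduction}

Generalizations of the Gini index are introduced in order to tell apart populations that the classical index confuses. With this aim, \cite{Gavilan} used the expected range of $m$ incomes. \cite{VS25} replaced the range by the gap between any two order statistics, so that extreme ranks can be left out, and showed that the resulting extended Gini index is estimated without bias in gamma populations; see also \cite{VS26}. This raises the question of when the aim is fully achieved: which families of extended Gini indices separate all income distributions?

The question belongs to the moment problem for order statistics, reviewed by \cite{Huang}. The full array $\E[X_{k:m}]$ determines the distribution \citep{Hoeffding}, and so does the sequence of expected maxima \citep{Chan,Konheim}. \cite{Pollak} showed that one arbitrary rank for \emph{every} $m$ is enough, and \cite{AM} gave further sufficient conditions. Expected ranges do not suffice \citep{Papadatos}. If $k$ or $m-k$ is \emph{fixed} and $m$ runs through a set $A$, the M\"untz--Sz\'asz theorem \citep{BE} gives the exact condition
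\begin{align}\label{muntz}
\sum_{m\in A}\frac1m=\infty .
\end{align}
That argument needs the data to be values of a single analytic function of one variable. It does not apply when the rank moves irregularly with $m$, and we know of no earlier necessary and sufficient condition in that setting.

In this paper, we prove that \eqref{muntz} is the exact condition for arbitrary central ranks, provided that two consecutive order statistics, or two consecutive gaps, are recorded at each size. The ranks need not follow any pattern, and $k_m/m$ need not converge. The proof rests on two results about the polynomials $u^k(1-u)^l$. The first bounds the number of sign changes in the triangular array of their integrals against a signed measure. The second shows that a family of these polynomials with $\sum 1/(k+l)<\infty$ is incomplete on every interval avoided by the ratios $k/(k+l)$.

The paper is arranged as follows. In Section \ref{sec:2}, we state the main theorem and reduce it to these two results. In Sections \ref{sec:3} and \ref{sec:4}, we prove the sufficiency and the necessity of \eqref{muntz}, respectively. In Section \ref{sec:5}, we give examples showing that the hypotheses are needed. Section \ref{sec:6} closes with the questions that remain.

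\section{Identification by extended Gini indices}\label{sec:2}

A {\bf population} is a non-negative random variable $X$ with mean $\mu\in(0,\infty)$. We write $Q$ for its quantile function and $X_{1:m}\le\cdots\le X_{m:m}$ for the order statistics of $m$ independent copies. The {\bf extended Gini index} of \cite{VS25} is
\begin{align*}
IG_m(j,k)=\frac{\E[X_{k:m}-X_{j:m}]}{m\mu},\quad 1\le j\le k\le m .
\end{align*}
It depends only on $Q/\mu$, that is, on the Lorenz curve. Put $B_{k,l}(u)=u^k(1-u)^l$. We use the standard formulas
\begin{align}\label{formulas}
\E[X_{k:m}]=k\binom mk\int_0^1B_{k-1,m-k}\,Q\dd u,
\qquad
IG_m(k,k+1)=\frac1{m\mu}\binom mk\int_{(0,1)}B_{k,m-k}\dd Q,
\end{align}
and Pascal's relation
\begin{align}\label{pascal}
B_{k,l}=B_{k+1,l}+B_{k,l+1}.
\end{align}

\begin{theorem}\label{main}
Let $0<\delta<1/2$ and let $A$ be a set of integers $m\ge2/\delta$. For each $m\in A$, let $j_m,k_m$ be any integers with $1\le j_m<k_m$ and $\delta m\le k_m\le(1-\delta)m$. The following are equivalent:
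\begin{itemize}
\item[(a)] $\sum_{m\in A}1/m=\infty$;
\item[(b)] the indices $IG_m(j_m,k)$, for $k\in\{k_m-1,k_m,k_m+1\}$ and $m\in A$, determine the distribution of every population up to scale;
\item[(c)] the expectations $\E[X_{k_m:m}]$ and $\E[X_{k_m+1:m}]$, for $m\in A$, determine the distribution of every population.
\end{itemize}
If (a) fails, then (b) and (c) fail at every population with a locally bounded density on $(0,\infty)$, even when the mean is known.
\end{theorem}

\begin{proof}
We use Corollary \ref{unique} and Theorem \ref{sparse} below, whose proofs do not depend on this theorem.

Assume (a), and let two populations have the same indices in (b). Taking differences, they have the same $IG_m(k,k+1)$ for $k=k_m-1,k_m$. The signed measure $\dd\nu=u(1-u)\dd(Q_1/\mu_1-Q_2/\mu_2)$ on $(0,1)$ is finite. By \eqref{formulas}, it annihilates $B_{k_m-2,m-k_m}$ and $B_{k_m-1,m-k_m-1}$ for all $m\in A$. Corollary \ref{unique}, applied with $\delta/2$ and large $m$, gives $\nu=0$. Hence $Q_1/\mu_1-Q_2/\mu_2$ is constant, and its integral is zero. This proves (b). The same argument with $\dd\nu=(Q_1-Q_2)\dd u$ proves (c).

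Suppose that (a) fails. Apply Theorem \ref{sparse} to the points $(k-1,m-k)$ with $m\in A$ and $k\in\{j_m,k_m-1,k_m,k_m+1\}$, whose ratios avoid an interval next to $1$. We obtain a Lipschitz function $g\ne0$, compactly supported in $(0,1)$, that annihilates the constants and all these $B_{k-1,m-k}$. If the density is locally bounded, the difference quotients of $Q$ are bounded away from zero on compact subintervals of $(0,1)$. So $Q+tg$ is a quantile function for small $t$. It has the same mean as $Q$ and the same data in (b) and (c).
\end{proof}

\begin{remark}
For $j_m=k_m-1$, only two indices in (b) are non-trivial. The proof of (a)$\Rightarrow$(c) applies to all integrable real random variables.
\end{remark}

For convergent series, no restriction on the ranks is needed.

\begin{theorem}\label{dense}
Let $P$ be any set of pairs $(k,m)$, $1\le k\le m$, with $\sum_P1/m<\infty$. The numbers $\E[X_{k:m}]$, $(k,m)\in P$, determine the distribution of every population if and only if the ratios $k/m$ are dense in $[0,1]$. Moreover, a family of indices $IG_m(j,k)$ with $\sum1/m<\infty$, whose ratios $j/m$ and $k/m$ all avoid some interval, does not determine every Lorenz curve.
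\end{theorem}

\begin{proof}
If an interval is avoided, the ratios $(k-1)/(m-1)$ avoid a smaller one, with finitely many exceptions. The last paragraph of the preceding proof then applies. The converse is classical: $\E[X_{k:m}]\to Q(u)$ when $m\to\infty$ and $k/m$ tends to a continuity point $u\in(0,1)$ of $Q$, because the beta density in \eqref{formulas} tends to zero uniformly outside each neighborhood of $u$.
\end{proof}

\begin{corollary}
In the setting of Theorem \ref{main}, the values of the indices in (b) characterize the gamma distributions of a given shape among all populations if and only if \eqref{muntz} holds.
\end{corollary}

\begin{proof}
Gamma densities are locally bounded on $(0,\infty)$.
\end{proof}

In what follows, $C$ denotes positive constants that may change from line to line, and $V(\mathbf y)$ is the number of sign changes of a finite sequence $\mathbf y$, zeros being ignored. Inserting the sum of two neighbors between them, or deleting an entry, does not increase $V$.

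\section{Sufficiency of the M\"untz condition}\label{sec:3}

Let $\nu$ be a finite real signed measure on $(0,1)$ and put $\Phi(k,l)=\int B_{k,l}\dd\nu$. By \eqref{pascal}, $\Phi$ solves a discrete heat equation. As in Sturm's theory \citep[see][]{Angenent}, a double zero in one row $k+l=n$ forces additional sign changes in the later rows. Our main task is to bound the number of sign changes from above.

We first show that a bounded analytic function is close to an exponential near most real points, in the spirit of the Wiman--Valiron method \citep{Hayman}. We use the classical weak-type inequality \citep[Chapters I and III]{Garnett}: the non-tangential maximal function of the Cauchy transform of a positive measure of mass $s$ on $\mathbb R$ exceeds $y$ on a set of length at most $Cs/y$.

\begin{lemma}\label{potential}
Let $U$ be positive and superharmonic on $\Re z>0$, with $\min_{[1,2]}U\le M$. For $x\ge1$, put $\lambda(x)=U(x)/x$, and let $\eps(x)\in[0,\infty]$ be the least number such that
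\begin{align}\label{defect}
U(x+z)\ge\lambda(x)\left(x+\min\{\Re z,x/2\}\right)-\eps(x)|z|,\quad \Re z\ge-x/2 .
\end{align}
There is $\Lambda=\Lambda(M)$ such that, for every $c>0$,
\begin{align*}
\int_1^\infty\ind_{\{\lambda>\Lambda\}}\frac{\dd x}x\le C(M),
\qquad
\int_1^\infty\eps^{1/2}\lambda^{-1/4}\ind_{\{\eps>c\lambda\}}\frac{\dd x}x\le C(M,c).
\end{align*}
\end{lemma}

\begin{proof}
We ignore the null set of $x$ where $U(x)=\infty$. The Riesz representation of $U$ can be written as
\begin{align*}
U(z)=\Re z\left\{c_\infty+\int G(z,\xi)\dd\sigma(\xi)\right\},
\qquad
G(z,\xi)=\int_0^1\frac{\dd s}{(1-s)|z-\xi|^2+s|z+\bar\xi|^2},
\end{align*}
where $c_\infty\ge0$ and $\sigma$ is a positive measure on $\Re\xi\ge0$. Indeed, $(\Re z)G$ equals $(2\Re\xi)^{-1}\log|(z+\bar\xi)/(z-\xi)|$ for $\Re\xi>0$, and it is a multiple of the Poisson kernel for $\Re\xi=0$. Set
\begin{align*}
\ell(x)=c_\infty+\int\frac{\dd\sigma(\xi)}{(x+|\xi|)^2},
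\qquad
\tau(x)=\int\frac{x\dd\sigma(\xi)}{(x+|\xi|)^3}=-\frac x2\,\ell'(x).
\end{align*}
Then $\lambda\ge\ell>0$ and $\ell(1)\le4\ell(2)\le4M$. Both $\ell$ and $\tau$ vary by a bounded factor on each interval $[R,2R]$.

Fix $R\ge1$ and let $x\in[R,2R]$. Let $N$ be the set of points within $R/2$ of $[R,2R]$, and let $U_N$ be the contribution of $\sigma|_N$ to $U$. The square root of the denominator in $G$ is $1$-Lipschitz in $z$, and at $z=x$ it is at least $|x-\xi|$. Hence
\begin{align*}
G(x,\xi)\le|x-\xi|^{-2},\qquad G(x+z,\xi)\ge G(x,\xi)-2|z|\,|x-\xi|^{-3}.
\end{align*}
For $\xi\notin N$ we have $x+|\xi|\le9|x-\xi|$. The bracket in \eqref{defect} is at most $\Re(x+z)$ and at most $3x/2$. So the function $U-U_N$ satisfies the analogue of \eqref{defect} with error $C\tau(R)|z|$.

Next, $\dd\sigma'=\ind_N\dd\sigma/(2\Re\xi)$ has mass at most $CR\tau(R)$, and
\begin{align*}
U_N(w)=\int\log|w+\bar\xi|\dd\sigma'-P(w),\qquad P(w)=\int\log|w-\xi|\dd\sigma'.
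\end{align*}
The first integral is $C\tau(R)$-Lipschitz on the half-plane. With $P^*(x)=\sup_{z\ne0}\{P(x+z)-P(x)\}/|z|$, we obtain
\begin{align}\label{twobounds}
\lambda(x)\le CM+\frac{U_N(x)}x,\qquad \eps(x)\le C\tau(R)+\frac{U_N(x)}x+P^*(x).
\end{align}
Integrating the logarithm gives $\int_R^{2R}U_N(x)\dd x/x\le CR\tau(R)$.

To bound $P^*$, define $P^-$ like $P$, with $\xi$ replaced by $\xi^-=\Re\xi-\ii|\Im\xi|$. Then $P^-=P$ on $\mathbb R$. For $\Im w\ge0$, the function $P^-(w)$ dominates $P(w)$ and $P(\bar w)$ and increases with $\Im w$. Thus $P(x+z)\le P^-(w)$ for a point $w$ in the cone $|\Re w-x|\le\Im w$ with $|w-x|\le2|z|$. Integrating the gradient of $P^-$ along $[x,w]$, we see that $P^*(x)$ is at most twice the supremum over this cone of $|\int(w-\xi^-)^{-1}\dd\sigma'|$. The last integral is the Cauchy transform of a positive measure on $\mathbb R$ with the same mass as $\sigma'$, obtained by sweeping with the Poisson kernel. The weak-type inequality and \eqref{twobounds} now give, with $\Lambda=CM+1$,
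\begin{align*}
|\{x\in[R,2R]:\lambda>\Lambda\}|\le CR\tau(R),\qquad
|\{x\in[R,2R]:\eps>y\}|\le CR\tau(R)/y .
\end{align*}
Since $\lambda\ge\ell$, the two integrals of the lemma, restricted to $[R,2R]$, are at most $C\tau(R)$ and $Cc^{-1/2}\tau(R)\ell(R)^{-3/4}$. Sum over $R=1,2,4,\ldots$, and use $\int_1^\infty\tau\dd x/x\le\ell(1)/2$ and $\int_1^\infty\tau\ell^{-3/4}\dd x/x\le2\ell(1)^{1/4}$.
\end{proof}

We apply the lemma along rays. Fix $0<\delta<1/2$, and suppose that $\nu\neq0$ has total variation $\|\nu\|<1$. For $\theta\in[\delta/2,1-\delta/2]$, define
\begin{align*}
t_\theta(u)=\theta\log\frac\theta u+(1-\theta)\log\frac{1-\theta}{1-u},
\qquad
F_\theta(z)=\int\exp\{-zt_\theta(u)\}\,(1-u,u)\dd\nu(u)\in\mathbb C^2 .
\end{align*}
The function $t_\theta$ vanishes at $\theta$ and takes each value $t>0$ at two points $u_-(t)<\theta<u_+(t)$. For a smooth $f$, write the affine function that agrees with $f$ at $u_\pm(t)$ as $A_f(t)\cdot(1-u,u)$, using the tangent if $t=0$. Then
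\begin{align}\label{secant}
f(u)=A_f(t_\theta(u))\cdot(1-u,u),\quad 0<u<1 .
\end{align}
If $F_\theta\equiv0$, uniqueness of Laplace transforms and \eqref{secant} would give $\int f\dd\nu=0$ for all smooth compactly supported $f$. So $F_\theta\not\equiv0$. With the $\ell^1$ norm on $\mathbb C^2$, the function $U_\theta=-\log\|F_\theta\|$ is superharmonic and at least $-\log\|\nu\|$. By continuity and compactness, $\min_{[1,2]}U_\theta$ is bounded in $\theta$. Therefore Lemma \ref{potential} holds uniformly in $\theta$. We write $\lambda_\theta,\eps_\theta$ for the corresponding functions.

Put $D(a,b)=a^ab^b/(a+b)^{a+b}$, the maximum of $u^a(1-u)^b$. For a given row $n$, let
\begin{align*}
\psi_k=\Phi(k,n-k)/D(k,n-k),\qquad S_{k,n}=[k-2,k-1]\times[n-k-4,n-k-3].
\end{align*}

\begin{lemma}\label{local}
For each $\Lambda$ there are $n_0,\eps_0,C>0$, depending only on $\delta$ and $\Lambda$, with the following property. Let $n\ge n_0$, $\delta n\le k\le(1-\delta)n$, $(a,b)\in S_{k,n}$, $x=a+b$ and $\theta=a/x$. If $\lambda=\lambda_\theta(x)\le\Lambda$ and $\bar\eps=\eps_\theta(x)+4/x\le\eps_0$, then
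\begin{align}
&\left|\log(|\psi_k|+|\psi_{k+1}|)+\lambda x\right|\le C,\label{size}\\
&\psi_{k+2}-\psi_{k+1}=p\,(\psi_{k+1}-\psi_k)+q\,\psi_{k+1},\label{recurrence}
\end{align}
for some numbers $p\ge\max\{1/C,\,1-C\sqrt\lambda-C\bar\eps\}$ and $q\ge\lambda/C-C\bar\eps$.
\end{lemma}

\begin{proof}
Drop the subscript $\theta$. Put $\dd\nu_x=\exp(-xt)\dd\nu/\|F(x)\|$ and $\mathbf v=F(x)/\|F(x)\|$. By \eqref{defect}, the norm of $\exp(\lambda z)F(x+z)/\|F(x)\|$ is at most $\exp(\bar\eps|z|)$ for $|\Re z|\le x/2$. Cauchy's estimate on discs of radius $1/\bar\eps\le x/4$ gives
\begin{align}\label{almostexp}
\left\|\int\exp(-zt)(1-u,u)\dd\nu_x-\exp(-z\lambda)\mathbf v\right\|\le3\bar\eps|z|\exp(\bar\eps|z|)
\end{align}
for $0\le\Re z\le x/4$. For real $z>x/4$, the same bound follows directly from \eqref{defect}, since $\bar\eps z\ge1$.

Consider $f_i(u)=u^{k+i-a}(1-u)^{n-k-i-b}$, $i=0,1,2$. All exponents lie in $[1,4]$. There is $h=h(\delta)>0$ such that each $A_{f_i}$ extends analytically to the half-strip $\Omega=\{\Re s\ge-h,\ |\Im s|\le h\}$, with $\|A_{f_i}(s)\|\le C\exp(-\Re s)$. Near $s=0$, this holds because $u_\pm(s)$ are the values at $\pm\sqrt s$ of one analytic function, and $A_{f_i}$ is analytic and symmetric in $u_\pm$. Near a compact part of $(0,\infty)$, it follows from the inverse function theorem. For large $\Re s$, the points $u_-$ and $1-u_+$ are analytic functions of $\exp(-s/\theta)$ and $\exp\{-s/(1-\theta)\}$, respectively, with simple zeros at the origin.

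For $t\ge0$, the kernel $1/(s-t)$ equals $\mp\ii\int_0^\infty\exp\{\pm\ii y(s-t)\}\dd y$ if $\Im s=\pm h$, and $-\int_0^\infty\exp\{y(s-t)\}\dd y$ if $\Re s=-h$. If $\eps_0\le h/2$, then \eqref{almostexp} yields
\begin{align*}
\int\frac{(1-u,u)}{s-t(u)}\dd\nu_x=\frac{\mathbf v}{s-\lambda}+O(\bar\eps),\quad s\in\partial\Omega .
\end{align*}
By \eqref{secant} and Cauchy's formula on $\partial\Omega$,
\begin{align}\label{moments}
m_i:=\int f_i\dd\nu_x=A_{f_i}(\lambda)\cdot\mathbf v+O(\bar\eps).
\end{align}

Write $f_0=(1-u)w$ and $f_1=uw$. Multiplication by $w$, followed by interpolation at $u_\pm=u_\pm(\lambda)$, is a linear map of the affine functions. Its inverse is the same operation with $1/w$. Both maps are uniformly bounded, as $\lambda\le\Lambda$ keeps $u_\pm$ in a compact subset of $(0,1)$. Since $\|\mathbf v\|=1$, we get $1/C\le|m_0|+|m_1|\le C$ for small $\eps_0$.

Let $\rho=\theta/(1-\theta)$. We have $u^a(1-u)^b=D(a,b)\exp(-xt)$ and $D(k+i,n-k-i)=D(k,n-k)\rho^i\{1+O(1/n)\}$. Hence
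\begin{align*}
\psi_{k+i}=\gamma\rho^{-i}m_i\{1+O(1/n)\},\quad\text{where }\log\gamma=-\lambda x+O(1).
\end{align*}
This proves \eqref{size}. Define $y_\pm$ by $\rho y_\pm=u_\pm/(1-u_\pm)$. The function $f_2-\rho(y_-+y_+)f_1+\rho^2y_-y_+f_0$ vanishes at $u_\pm$, so \eqref{moments} gives
\begin{align*}
\psi_{k+2}-(y_-+y_+)\psi_{k+1}+y_-y_+\psi_k=O(\bar\eps)\left(|\psi_{k+1}-\psi_k|+|\psi_{k+1}|\right).
\end{align*}
This is \eqref{recurrence} with $p=y_-y_++O(\bar\eps)$ and $q=(y_+-1)(1-y_-)+O(\bar\eps)$. Finally, $y_-\ge1/C$, and both $y_+-1$ and $1-y_-$ are comparable to $\sqrt\lambda$.
\end{proof}

\begin{theorem}\label{blaschke}
Let $\nu\ne0$ be a finite real signed measure on $(0,1)$, and let $0<\delta<1/2$. Let $Z_n$ be the number of integers $k\in[\delta n,(1-\delta)n]$ with $\Phi(k,n-k)\,\Phi(k+1,n-k-1)\le0$. Then
\begin{align*}
\sum_{n\ge1}\frac{Z_n}{n^2}<\infty .
\end{align*}
\end{theorem}

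\begin{proof}
Assume first that $\|\nu\|=1/2$, and let $\Lambda$ exceed by $1$ the constant of Lemma \ref{potential}. Multiplying $\nu$ by a non-zero constant changes $\lambda_\theta(x)$ by $O(1/x)$. So the first integral of that lemma remains bounded in $\theta$, with this same $\Lambda$, for each fixed multiple of $\nu$. The constants of Lemma \ref{local} are now fixed. Take $c$ small and $K$ large in terms of them, and rescale $\nu$ so that $\|\nu\|=\exp(-K)$. Then $\lambda_\theta(x)\ge K/x$ and $|\psi_k|\le\exp(-K)$.

Define a function of $(a,b)=(\theta x,(1-\theta)x)$ by
\begin{align*}
\Theta=\ind_{\{\lambda>\Lambda\}}+\eps^{1/2}\lambda^{-1/4}\ind_{\{\eps>c\lambda\}},\qquad \lambda=\lambda_\theta(x),\quad\eps=\eps_\theta(x).
\end{align*}
In each square $S_{k,n}$, with $n$ large and $\delta n\le k\le(1-\delta)n$, choose a point where the value $\Theta_{k,n}$ of $\Theta$ does not exceed its mean over the square. The squares have disjoint interiors, and $\dd a\dd b=x\dd x\dd\theta$. Lemma \ref{potential} therefore gives
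\begin{align}\label{total}
\sum_{n}\frac1{n^2}\sum_k\Theta_{k,n}\le C\int_{\delta/2}^{1-\delta/2}\int_1^\infty\Theta\,\frac{\dd x}x\dd\theta<\infty .
\end{align}
We claim that there is $c_0>0$ such that, for large $n$,
\begin{align}\label{claim}
\sum_{k=k'}^{k''}\Theta_{k,n}>c_0\quad\text{whenever $k'$ and $k''\ge k'+2$ are both counted by $Z_n$.}
\end{align}
This gives $Z_n\le2+(3/c_0)\sum_k\Theta_{k,n}$, and the theorem follows from \eqref{total}.

Suppose that the sum in \eqref{claim} is at most a small $c_0<1$. At the point chosen for each $k\in[k',k'']$, we have $\lambda\le\Lambda$ and $\bar\eps\le(c+4/K)\lambda+\Theta_{k,n}^2\sqrt\lambda\le\eps_0$. So Lemma \ref{local} applies, and by the choice of $c$ and $K$,
\begin{align}\label{pq}
p\ge\max\{1/C,\,1-C\sqrt\lambda\},\qquad q\ge\lambda/C-C\Theta_{k,n}^2\sqrt\lambda .
\end{align}
By \eqref{size}, $\psi_k$ and $\psi_{k+1}$ are not both zero. Changing the sign of $\nu$ if necessary, we find $i\in\{k',k'+1\}$ with $\psi_i\le0<\psi_{i+1}$.

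When $0<\psi_k<\psi_{k+1}$, put $L_k=-n^{-1}\log\psi_{k+1}$. Since $\lambda x\ge K$ is large, \eqref{size} then gives $\lambda/2\le L_k\le2\lambda$. We show by induction that, for $i<k\le k''$,
\begin{align}\label{induction}
0<\psi_k<\psi_{k+1},\qquad 1-\frac{\psi_k}{\psi_{k+1}}\ge z_k\sqrt{L_k},\quad\text{where } z_k=z_*-C_1\sum_{i<j<k}\Theta_{j,n}^2 .
\end{align}
Here $C_1$ is large, $z_*>0$ is small, and $c_0$ is chosen last so that $C_1c_0^2\le z_*/2$.

By \eqref{recurrence} and \eqref{pq} at $i$, we have $\psi_{i+2}-\psi_{i+1}\ge(p+q)\psi_{i+1}\ge\psi_{i+1}/(2C)$. As $L_{i+1}\le2\Lambda$, this starts the induction. If \eqref{induction} holds at $k<k''$, then \eqref{recurrence} and \eqref{pq} give
\begin{align*}
\frac{\psi_{k+2}}{\psi_{k+1}}-1\ge z_k\sqrt{L_k}-Cz_*L_k+\frac{L_k}C-C_1\Theta_{k,n}^2\sqrt{L_k}\ge y+2y^2,\qquad y=z_{k+1}\sqrt{L_k}.
\end{align*}
Since $0<y\le1/2$, it follows that $1-\psi_{k+1}/\psi_{k+2}\ge y$. In particular $\psi_{k+2}>\psi_{k+1}$, so $L_{k+1}<L_k$ and \eqref{induction} holds at $k+1$. We conclude that $\psi_{k''}\psi_{k''+1}>0$. This contradiction proves \eqref{claim}.
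\end{proof}

\begin{corollary}\label{unique}
Let $0<\delta<1/2$ and $\sum_{n\in A}1/n=\infty$. Suppose that for every $n\in A$ there is an integer $k\in[\delta n,(1-\delta)n]$ with $\Phi(k,n-k)=\Phi(k+1,n-k-1)=0$. Then $\nu=0$.
\end{corollary}

\begin{proof}
Suppose that $\nu\ne0$. Recall Blaschke's condition: the zeros $x\ge1$ of a non-zero bounded analytic function on $\Re z>0$ satisfy $\sum1/x<\infty$. Applying it to $\Phi(z,1)\Phi(1,z)$, we find an integer $r>2/\delta$ with $\Phi(r,1)\Phi(1,r)\ne0$.

Consider the sector $\{k\le rl,\ l\le rk\}$. Let $\mathbf y_n$ list the values of $\Phi$ at the following points, in order: the points $(1,r),(2,2r),\ldots$ in rows up to $n$; the points of row $n$ in the open sector, by increasing $k$; and the points $\ldots,(2r,2),(r,1)$ in rows up to $n$. Since $r$ is an integer, for large $n$ the successors under \eqref{pascal} of the points of row $n-1$ in the open sector are exactly the points of row $n$ in the closed sector. So $\mathbf y_{n-1}$ arises from $\mathbf y_n$ by replacing the block of entries from row $n$ by the sums of neighbors in that block. This linear map does not increase $V$. Moreover, each small perturbation of $\mathbf y_{n-1}$ is the image of a small perturbation of $\mathbf y_n$ that leaves one prescribed entry of the block unchanged.

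Let $v_n$ be the largest value of $V$ attained by arbitrarily small perturbations of $\mathbf y_n$. The preceding remarks give $v_{n-1}\le v_n$. For large $n\in A$, we also have
\begin{align*}
v_n\ge v_{n-2}+2 .
\end{align*}
To see this, lift an optimal perturbation of $\mathbf y_{n-2}$ twice, keeping first the zero at $(k,n-k-1)$ and then the zero at $(k,n-k)$. The entry at $(k+1,n-k-1)$ then also stays zero. Two adjacent zeros in a non-zero sequence can be perturbed so as to add two sign changes, which proves the inequality. Hence $v_n\ge\#(A\cap[1,n])-C$.

On the other hand, $v_n$ is at most the number of adjacent pairs in $\mathbf y_n$ with non-positive product. Thus $v_n\le Z_n+2N_n+2$. Here $Z_n$ is defined with $1/(r+1)$ in place of $\delta$, and $N_n$ counts, with multiplicity, the zeros of $\Phi(z,rz)\Phi(rz,z)$ in $[1,n]$. Theorem \ref{blaschke} and Blaschke's condition give $\sum v_n/n^2<\infty$. This forces $\sum_{n\in A}1/n<\infty$, a contradiction.
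\end{proof}

\section{Necessity of the M\"untz condition}\label{sec:4}

For a compact interval $I\subset[0,1]$, define
\begin{align*}
\|f\|_I=\sup\left\{\left|\int fg\dd u\right|:\ g\text{ is $1$-Lipschitz on $\mathbb R$ and vanishes outside }I\right\}\le\sup_I|f| .
\end{align*}
We use the following {\bf duality principle}: a linear functional on a space of polynomials that is bounded by $c\|\cdot\|_I$ is represented by a $c$-Lipschitz function vanishing outside $I$. It follows from separation in finite dimensions and the Arzel\`a--Ascoli theorem.

The first step moves a combination of the $B_{k,l}$ onto a single staircase. The result has infinitely many terms but few sign changes. The count of two sign changes per term is the one used by \cite{Avendano} to bound real zeros.

\begin{lemma}\label{sweep}
Let $r>0$ and $\kappa_l=\lceil rl\rceil$. Let $f$ be a real linear combination of the $B_{k,l}$, $(k,l)\in S$, where $S$ is a finite set of integer points with $0\le k<rl$. Then
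\begin{align*}
f(u)=\sum_{l\ge1}w_lB_{\kappa_l,l}(u),\quad \frac r{1+r}<u<1,
\end{align*}
with absolute convergence. Here $w_l=0$ below the least $l$ occurring in $S$, and $V(w_1,\ldots,w_L)\le2N(L)$, where $N(L)=\#\{(k,l)\in S:l\le L\}$.
\end{lemma}

\begin{proof}
By \eqref{pascal}, $B_{k,l}=B_{\kappa_l,l}+\sum_{i=k}^{\kappa_l-1}B_{i,l+1}$. Starting from the empty vector, define $\mathbf v^l=(v^l_0,\ldots,v^l_{\kappa_l-1})$ as follows: pad $\mathbf v^{l-1}$ with zeros, add the coefficient of $B_{k,l}$ in $f$ to entry $k$, and take partial sums. Let $w_l$ be the last entry of $\mathbf v^l$. For large $L$,
\begin{align*}
f=\sum_{l\le L}w_lB_{\kappa_l,l}+\sum_iv_i^LB_{i,L+1}.
\end{align*}
For $f=B_{k,l}$, all terms are non-negative. Consider the walk from $(k,l)$ with steps $(1,0)$ and $(0,1)$ of probabilities $u$ and $1-u$. The last sum is $f(u)$ times the probability that the walk reaches height $L+1$ without meeting the staircase. As $u/(1-u)>r$, this probability tends to zero. The expansion follows by linearity.

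Finally, $V(\mathbf v^l,w_l,\ldots,w_1)\le2N(l)$ by induction. Changing one entry adds at most two sign changes, while taking partial sums and repeating the last of them adds none.
\end{proof}

Next we construct test functions that follow a prescribed sign pattern and have slowly varying size. The use of a conformal map to obtain a large function with a small harmonic conjugate is familiar from \cite{Havin}. Compact support is obtained with sine products, a standard device in M\"untz approximation \citep[cf.][]{LK}. For a finite set $E$ of positive integers, put $s_l=(-1)^{\#\{e\in E:\,e\le l\}}$. We write $\widehat\varphi(z)=\int\exp(-zt)\varphi(t)\dd t$.

\begin{lemma}\label{multiplier}
For $0<\eps<1$ and $M,D\ge1$, there are $\eta,C>0$ with the following property. Suppose that $\sum_{e\in E}1/e\le\eta$, and let $(a_l)_{l\ge0}$ be real, with $|a_l|\le M$ for all $l$ and $a_l=s_l$ whenever $\dist(l,E)>D$. Then there are a real $\varphi\in C^1(\mathbb R)$, supported in $[0,\eps]$ with $|\varphi'|\le C$, and numbers $W_l>0$ such that
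\begin{align*}
W_0=1,\qquad|\log(W_{l+1}/W_l)|\le\eps,\qquad|\widehat\varphi(l)-a_lW_l|\le\eps W_l,\quad l\ge0 .
\end{align*}
\end{lemma}

\begin{proof}
We choose constants $K,D',d,\Gamma,\eta$ in this order, depending only on $\eps,M,D$. If $E$ is empty, only Step 4 is needed, with $P=1$.

\emph{Step 1: the signs.} Put $K=24/\eps$, $e'=e-1/2$ and $Y(x)=\prod_{e\in E}(e'-x)/|x-e'+\ii K|$. At an integer $l$, the number $Y(l)$ has the sign $s_l$, and
\begin{align*}
1\ge|Y(l)|\ge c_K:=\prod_{n\in\mathbb Z}\left\{1+K^2/(n+1/2)^2\right\}^{-1/2}>0 .
\end{align*}
Since this product converges, there is $D'\ge D$ such that $|Y(l)-s_l|\le\eps/2$ outside $\mathcal L=\{l\in\mathbb Z:\dist(l,E)\le D'\}$. We will take $\eta$ so small that $\mathcal L\subset[1,\infty)$. Choose an integer $d\ge1$ with
\begin{align}\label{choiced}
2\left(\frac M{c_K}+1\right)\sum_{j\ge1}\left\{\frac{K^2+1/16}{K^2+(j-1/4)^2}\right\}^d\le\frac\eps2 .
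\end{align}

\emph{Step 2: the weight.} For $\Im z>-1$, let
\begin{align*}
H(z)=\sum_{e\in E\cup(-E)}\frac1{e-z-\ii},\qquad\Psi(z)=\frac\eps{4\pi^2}\arcsin\{\Gamma H(z)\}.
\end{align*}
Here $\Im H>0$, and $\arcsin$ maps the upper half-plane onto $\{|\Re w|<\pi/2,\ \Im w>0\}$. Put $v=\Im\Psi$ on $\mathbb R$. Then $v>0$, $v(x)=O(x^{-2})$ and $\Psi(z)=O(1/|z|)$. Hence $\Psi(z)=\pi^{-1}\int v(y)(y-z)^{-1}\dd y$ for $\Im z>0$. We have $\sinh(\Im\arcsin w)\ge\Im w$ and $\Im H(x)\ge1/\{1+\dist(x,E)^2\}$. So we can choose $\Gamma$ such that $v(x)\ge2d+1$ whenever $\dist(x,E)\le D'+1$.

Let $\tilde v=v-\frac12\sum_{e\in E}\ind_{[e-1,e)}>0$. Let $\mathcal X$ be the finite set of real $\xi$ for which $\int_0^\xi\tilde v$ is a non-zero integer. Each interval $[l-1/4,l+1/4]$, $l\in\mathcal L$, contains at least $d$ points of $\mathcal X$. Define
\begin{align*}
W^*(x)=\prod_{e\in E}\frac{|x-e'+\ii K|}{|e'+\ii K|}\prod_{\xi\in\mathcal X}\frac{(x-\xi)^2+K^2}{\xi^2+K^2}.
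\end{align*}
Then $(\log W^*)'$ is the convolution of $2x/(x^2+K^2)$ with $\frac12\sum_E\delta_{e'}+\sum_{\mathcal X}\delta_\xi$. The distribution function of this measure, normalized at $0$, differs from that of $v\dd x$ by at most $3/2$. The kernel has total variation $4/K$. Therefore
\begin{align}\label{slow}
|(\log W^*)'(x)|\le2\pi|\Re\Psi(x+\ii K)|+6/K\le\eps/2 .
\end{align}
Moreover, $H(\ii t)=2\ii\sum_E(t+1)/\{e^2+(t+1)^2\}$ is purely imaginary, and $|y+\ii K|^{-1}\le\int_1^\infty(y^2+t^2)^{-1}\dd t$. It follows that
\begin{align}\label{cost}
\sum_{\xi\in\mathcal X}\frac1{|\xi+\ii K|}\le\int\frac{v(y)\dd y}{|y+\ii K|}\le\pi\int_1^\infty\Im\Psi(\ii t)\frac{\dd t}t\le C\sum_{e\in E}\frac1e\le C\eta .
\end{align}

\emph{Step 3: the values.} For $l\in\mathcal L$, take a set $\mathcal X_l$ of $d$ points of $\mathcal X$ within $1/4$ of $l$. Define
\begin{align*}
R(z)=1+\sum_{l\in\mathcal L}\left\{\frac{a_l}{Y(l)}-1\right\}\prod_{\xi\in\mathcal X_l}\frac{(l-\xi)^2+K^2}{(z-\xi)^2+K^2}.
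\end{align*}
The product indexed by $l$ equals $1$ at $z=l$. By \eqref{choiced} and Step 1, $|Y(l)R(l)-a_l|\le\eps$ for all $l\ge0$. The function $P=YRW^*$ is a real polynomial. On the imaginary axis, the product indexed by $l$ has modulus at most $\{(K^2+1)/(l-1/4)^2\}^d$, so $|R|\le C$ there. With $\mathcal X'$ the list of all $\xi\in\mathcal X$ and all $e'$, we get
\begin{align}\label{growth}
|P(\ii y)|\le C\prod_{\xi\in\mathcal X'}\left(1+\frac{y^2}{\xi^2+K^2}\right).
\end{align}

\emph{Step 4: the support.} Let $\Xi$ be the Laplace transform of a sum of independent uniform variables: three on $[0,\eps/12]$, and two on $[0,4/|\xi+\ii K|]$ for each $\xi\in\mathcal X'$. By \eqref{cost}, the sum takes values in $[0,\eps/2]$ if $\eta$ is small. The inequality $(\sin t/t)^2\le1/(1+t^2/3)$ and \eqref{growth} give $|P(\ii y)\Xi(\ii y)|\le C(1+|y|)^{-3}$. Since $P$ is a polynomial, $P\Xi$ is the transform of a real distribution $\varphi$ supported in $[0,\eps/2]$. By Fourier inversion, $\varphi\in C^1$ and $|\varphi'|\le C$. Put $W_l=W^*(l)\Xi(l)$. As $|(\log\Xi)'|\le\eps/2$ on $\mathbb R$, the result follows from \eqref{slow} and Step 3.
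\end{proof}

The next estimate is the counterpart of the Clarkson--Erd\H{o}s--Schwartz inequality for M\"untz polynomials \citep[Chapter 4]{BE}.

\begin{proposition}\label{remez}
Let $r>0$ be rational and $r/(1+r)<u_1<u_2<1$. There is $\eta>0$ such that every $f$ as in Lemma \ref{sweep}, with $\sum_{(k,l)\in S}1/l\le\eta$, satisfies
\begin{align*}
\sup_{u_2\le u<1}|f(u)|\le\tfrac12\|f\|_{[u_1,u_2]} .
\end{align*}
\end{proposition}

\begin{proof}
The function $\zeta(u)=u^r(1-u)$ decreases from $\zeta_*=r^r/(1+r)^{1+r}$ to $0$ on $[r/(1+r),1]$. By Lagrange's formula \citep[Section 5.4]{GKP}, its inverse satisfies, for every real $s$,
\begin{align*}
u(\zeta)^{-s}=1+\sum_{j\ge1}\frac sj\binom{s+(r+1)j-1}{j-1}\zeta^j ,
\end{align*}
and the series converges for $|\zeta|<\zeta_*$. So $B_{\kappa_l,l}=\zeta^lh_l(\zeta)$, where $h_l=u^{\kappa_l-rl}=\sum_jh_{l,j}\zeta^j$ is analytic in that disc. We have $h_l(0)=1$ and $0<h_l\le1$ on $[0,\zeta_*)$. If $q$ is the denominator of $r$, then $h_{l+q}=h_l$ for all $l\in\mathbb Z$.

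Write $\zeta^ih_i(\zeta)=\sum_{j=0}^{q-1}\mathsf A_{ij}(\zeta^q)\zeta^j$ for $0\le i<q$. The matrix $\mathsf A(0)$ is triangular with unit diagonal, so $\det\mathsf A$ has isolated zeros. Choose $\zeta(u_2)<\rho_0<\rho<\zeta(u_1)$ with $\det\mathsf A\ne0$ on the circle of radius $\rho^q$. On bounded two-sided sequences, define
\begin{align*}
(T\mathbf x)_l=\sum_{j\ge0}h_{l,j}\rho^jx_{l+j}.
\end{align*}
In blocks of length $q$, this is a convolution whose symbol is conjugate to $\mathsf A$ on that circle. The Laurent expansion of $\mathsf A^{-1}$ near the circle shows that $T$ is invertible. The entries of $T$ and $T^{-1}$ decay exponentially away from the diagonal.

Take $w_l$ from Lemma \ref{sweep}. We may assume that the first non-zero $w_l$ is positive. Let $E$ be the set of $l$ such that $w_l$ has the sign opposite to the preceding non-zero term. Then $E$ is finite, $s_lw_l=|w_l|$, and partial summation gives $\sum_E1/e\le2\eta$.

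Let $\mathbf x$ solve $(T\mathbf x)_l=s_lh_l(\rho)$. Then $\{T(\mathbf x-\mathbf s)\}_l=\sum_jh_{l,j}\rho^j(s_l-s_{l+j})$, and only $j\ge\dist(l,E)$ contribute. Hence $|x_l-s_l|\le C\exp\{-c\dist(l,E)\}$, where $C,c>0$ depend only on $T$. Given a small $\eps$, choose $D\ge1$ with $C\exp(-cD)\le\eps$. Put $a_l=x_l$ if $\dist(l,E)\le D$, and $a_l=s_l$ otherwise. For small $\eta$, Lemma \ref{multiplier} provides $\varphi$ and $W_l$. Since $|W_{l+j}/W_l-1|\le\exp(\eps j)-1$, we have
\begin{align*}
\frac1{W_l}\sum_{j\ge0}h_{l,j}\rho^j\widehat\varphi(l+j)=(T\mathbf x)_l+O(\eps)=s_lh_l(\rho)+O(\eps),\quad l\ge0,
\end{align*}
with an implied constant depending only on $T$. Fix $\eps$ so that the error is at most $\frac12\min_lh_l(\rho)$ and $\rho\exp(-\eps)\ge\rho_0$. Using $W_l\ge\exp(-\eps l)$, we obtain
\begin{align*}
\sum_l|w_l|\rho_0^l\le C\sum_lw_l\rho^l\sum_{j\ge0}h_{l,j}\rho^j\widehat\varphi(l+j)
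=C\int f\big(u(\rho\exp(-t))\big)\varphi(t)\dd t\le C\|f\|_{[u_1,u_2]} .
\end{align*}
The last step is the change of variable from $t$ to $u$. The constant does not change when $\eta$ is decreased. Finally, $w_l=0$ for $l<1/\eta$. So for $u\ge u_2$,
\begin{align*}
|f(u)|\le\sum_l|w_l|\zeta(u_2)^l\le C\{\zeta(u_2)/\rho_0\}^{1/\eta}\|f\|_{[u_1,u_2]},
\end{align*}
and the result follows for small $\eta$.
\end{proof}

\begin{theorem}\label{sparse}
Let $S$ be a set of pairs of non-negative integers with $\sum_S1/(1+k+l)<\infty$. Let $J\subset(0,1)$ be a non-empty open interval that contains $k/(k+l)$ for only finitely many $(k,l)\in S$. Then the Lipschitz functions $g$ with compact support in $J$ such that
\begin{align*}
\int_0^1u^k(1-u)^lg(u)\dd u=0\quad\text{for all }(k,l)\in S
\end{align*}
form an infinite-dimensional space.
\end{theorem}

\begin{proof}
Finitely many linear conditions do not affect the conclusion, so we may delete any finite part of $S$. Choose rational points $u_0<u_1<\cdots<u_5$ in $J$, and put $I=[u_1,u_4]$. After a deletion, every $f$ in the span of the $B_{k,l}$ is a sum $f_-+f_+$, whose parts involve ratios below $u_0$ and above $u_5$, respectively. After a further deletion, Proposition \ref{remez} with $r=u_0/(1-u_0)$, and its mirror image under $u\mapsto1-u$, give
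\begin{align*}
\sup_{[u_2,1)}|f_-|\le\frac{N_-}2,\quad\sup_{(0,u_3]}|f_+|\le\frac{N_+}2,\qquad\text{where } N_-=\|f_-\|_{[u_1,u_2]},\quad N_+=\|f_+\|_{[u_3,u_4]} .
\end{align*}
Thus $N_\pm\le\|f\|_I+N_\mp/2$, and so $\sup_{[u_2,u_3]}|f|\le(N_-+N_+)/2\le2\|f\|_I$.

Let $\chi$ be a tent function of height $1$ supported in $[u_2,u_3]$. By the duality principle, there is $\chi_0$ supported in $I$, with Lipschitz constant at most $2\int\chi$, such that $\chi-\chi_0$ annihilates every $f$. In particular $|\chi_0|\le2\int\chi$. Take any finite number of very narrow tents with distinct peaks. The values of the functions $\chi-\chi_0$ at the peaks form a matrix close to the identity, so these functions are linearly independent.
\end{proof}

\section{Illustrative examples}\label{sec:5}

Fix any level $p\in(0,1)$, rational or not, and let $k_m=\lceil pm\rceil$. By Theorem \ref{main}, the two indices $IG_m(k_m-1,k_m)$ and $IG_m(k_m-1,k_m+1)$ determine the whole Lorenz curve, including both tails, when $m$ runs through the large primes. They do not when $m$ runs through the squares. Both conclusions persist if the level is changed arbitrarily within $[0.1,0.9]$ from one $m$ to the next.

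One quantity per size is not enough. Let $g\ne0$ be Lipschitz and compactly supported in $(0,1)$, with $\int g=0$, and compare the quantile functions $u$ and $u+tg(u)$ for small $t$. If $g(1-u)=g(u)$, then \eqref{formulas} shows that they have the same $IG_m(j,k)$ whenever $j+k=m+1$. This covers all the $m$th Gini indices \citep[cf.][]{Papadatos} and all the central gaps $IG_{2n}(n,n+1)$. If $g(1-u)=-g(u)$, they have the same expected median for every odd $m$.

Since \eqref{muntz} is the right condition both for fixed and for central ranks, one might expect it to suffice for all ranks. It does not.

\begin{proposition}
There are a set $A$ satisfying \eqref{muntz}, ranks $1<k_m<m$, and a non-uniform population that has the same mean as the uniform distribution on $(0,1)$ and the same $\E[X_{k:m}]$ for all $m\in A$ and $k\in\{k_m-1,k_m,k_m+1\}$.
\end{proposition}

\begin{proof}
Fix $c\in(0,1)$. Take an integer $\Gamma$, large in terms of $c$, and then a large multiple $N$ of $3$. Put $K=\lceil\sqrt N\rceil$ and
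\begin{align*}
l_k=\left\lceil\Gamma\bar k\{1+\log(N/\bar k)\}\right\rceil,\quad\bar k=3\lceil k/3\rceil,\quad K\le k\le N .
\end{align*}
This sequence is non-decreasing, and $\Gamma k\{1+\log(N/k)\}\le l_k\le\Gamma N$. Call the span of the $B_{k,l_k}$ a block. Each complete triple with a common $\bar k$ spans the kernels in \eqref{formulas} of three consecutive order statistics of size $m=\bar k+l_k+1$. These sizes are distinct, and the sum of their reciprocals tends to infinity with $N$.

Let $f=\sum c_kB_{k,l_k}=\sum a_ju^j$ belong to the block, and let $P$ be a polynomial of degree less than $K$. We claim that
\begin{align}\label{block}
\sup_{[c,1]}|f|\le2^{1-K}\|f+P\|_{[0,c]} .
\end{align}
Testing against $u(c-u)(f+P)$ and using Markov's inequality gives $\sup_{[0,c]}|f+P|\le C(\Gamma N)^6\|f+P\|_{[0,c]}$. For large $N$ we have $(\Gamma N)^6\le2^K$. Markov's inequality for higher derivatives \citep[Chapter 5]{BE} then gives
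\begin{align*}
|a_j|\le(C_1\Gamma N/j)^{2j}\|f+P\|_{[0,c]},\quad K\le j\le N,
\end{align*}
where $C_1\ge3$ depends only on $c$. The right side increases with $j$. Repeated use of \eqref{pascal} gives $u^j=\sum_{k=j}^N\pi_{jk}B_{k,l_k}+O(u^{N+1})$. Here $\pi_{jk}$ counts the lattice paths from $(j,0)$ that first meet the set $\{(i,l_i)\}$ at $(k,l_k)$, so $0\le\pi_{jk}\le\binom{k+l_k}k$. By triangularity, $c_k=\sum_{j=K}^k\pi_{jk}a_j$. For $u\ge c$, we have $\binom{k+l}kB_{k,l}(u)\le(2/c)^k\exp(-cl/2)$. Consequently
\begin{align*}
|c_k|B_{k,l_k}(u)\le k\left\{\frac{2C_1^2\Gamma^2}c\exp(-c\Gamma/2)\left(\frac Nk\right)^{2-c\Gamma/2}\right\}^k\|f+P\|_{[0,c]}\le2^{-k}\|f+P\|_{[0,c]}
\end{align*}
for large $\Gamma$. This proves \eqref{block}.

Start with a Lipschitz function $g_0\ne0$, supported in $[1/2,1]$, with $\int g_0=0$. Suppose that $g_i$ is supported in $[c,1]$, where $0<c\le1/2$, and annihilates the constants and the first $i$ blocks. Choose a new block for this $c$, with reciprocal sum at least $1$, with $K$ larger than all earlier sizes, and with $2^{2-K}\int|g_i|\le2^{-i}$. On the finite-dimensional space of all $f+P$, we have $\|\cdot\|_{[0,c]}\le2\|\cdot\|_{[c',c]}$ for some $c'>0$. By \eqref{block} and the duality principle, there is a $2^{-i}$-Lipschitz function $h$, supported in $[c',c]$, with $\int(f+P)h=-\int fg_i$ for all $f$ and $P$. Then $g_{i+1}=g_i+h$ annihilates the constants and the first $i+1$ blocks.

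The limit $g$ is Lipschitz, equals $g_0$ on $[1/2,1]$, and annihilates the constants and every block. For small $t\ne0$, the quantile function $u+tg(u)$ has the required properties.
\end{proof}

\section{Concluding remarks}\label{sec:6}

We proved that extended Gini indices at three consecutive central ranks identify an income distribution, up to scale, exactly when the reciprocals of the subsample sizes have an infinite sum. Where the central ranks are placed plays no role. The same condition governs two consecutive expected order statistics. For convergent series, we solved the moment problem for order statistics with arbitrary ranks.

These results concern exact identification and do not quantify the stability of the reconstruction. Two cases with a divergent series also remain open: a single rank for each size, and ranks with $k_m\to\infty$ and $k_m/m\to0$. By Section \ref{sec:5}, the answer in these cases must depend on the ranks as well as on the sizes.

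\end{document}
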